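\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Debt issuance without commitment for L\'evy processes:\\ the Coase property, smooth fit and short maturities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider shareholders who may issue debt, buy it back or default at any time, and who cannot commit to a policy. The cash flow is an exponential L\'evy process of finite present value, nothing is recovered at default, and the bond price is a function of leverage. For geometric Brownian motion, DeMarzo and He showed that the shareholders gain nothing from trading. We prove that, compound Poisson processes apart, this Coase property holds if and only if the default problem with constant debt has smooth fit. With smooth fit there is exactly one equilibrium. Without it there is a continuum of Markov perfect equilibria, in possibly randomized strategies, with a strictly positive gain. Maturity therefore has no effect on the value of an unlevered firm when the paths have unbounded variation. When they have bounded variation, we show that the best equilibrium value tends to the optimum of the static trade-off theory as maturity tends to zero.
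\end{abstract}

\noindent Keywords: L\'evy processes, optimal stopping, endogenous default, smooth fit, Coase conjecture, debt maturity.

\section{Introduction}

We study a default problem for L\'evy processes in which the amount of debt is also a control. A firm produces the cash flow $\alpha V$, where $V=e^X$ and $X$ is a L\'evy process. Each bond costs the shareholders $c$ per unit of time. If the number of bonds stays equal to $y$, equity is worth
\begin{equation}\label{w0}
w_0(y)=\sup_\tau \E\int_0^\tau e^{-rt}(\alpha V_t-cy)\,dt .
\end{equation}
Dorobantu \cite{Do} treats \eqref{w0} through the convexity of the value function. She obtains the threshold by two different arguments, according to whether a first passage Laplace transform is continuous at zero or not. We show that this alternative governs the problem
\begin{equation}\label{wintro}
w(y)=\sup_{F,\tau}\E\left[\int_0^\tau e^{-rt}(\alpha V_t-cF_t)\,dt+\int_{[0,\tau)}e^{-rt}p(F_t/V_t)\,dF_t\right],\qquad F_{0-}=y,
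\end{equation}
in which the shareholders trade their own bonds. A creditor receives $c+\gamma$ per unit of time until default, where $\gamma>0$ is a tax subsidy, and nothing afterwards. In equilibrium the price $p$, a function of the leverage $F/V$, is the value of these payments under the optimal policy. One always has $w\ge w_0$. We say that the \emph{Coase property} holds if $w=w_0$ in every equilibrium: the fear of future dilution then cancels the whole tax benefit of new debt.

Let $\mathcal L(x)=\E e^{-r\tau_x}$, where $\tau_x=\inf\{t\ge0:X_t\le x\}$. We assume throughout that the cash flow has a finite present value. Our main results are the following.
\begin{itemize}
\item If $\mathcal L$ is continuous at $0$, there is exactly one equilibrium, and $w=w_0$ (Theorem \ref{thR}).
\item If $\mathcal L$ is discontinuous at $0$ and $X$ is not a compound Poisson process, there is a continuum of equilibria with $w(0)>w_0(0)$ (Theorem \ref{thI}).
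\item If $X$ has bounded variation and the maturity of the bonds tends to zero, the supremum of the equilibrium values $w(0)$ tends to the explicit optimum of the trade-off between tax benefits and default losses (Theorem \ref{thM}).
\end{itemize}
The first two results have a simple explanation. To gain from debt, the firm must jump to some level of leverage and then spend a positive amount of time there. This is possible only if the cash flow does not fall below its current value immediately.

Problem \eqref{w0} goes back to Leland \cite{Le}. It is equivalent to a perpetual put, which Mordecki \cite{Mo} priced for all L\'evy processes. Alili and Kyprianou \cite{AK} proved that smooth fit holds exactly when $0$ is regular for $(-\infty,0)$, that is, when $\mathcal L$ is continuous at $0$. Problem \eqref{wintro} is the model of DeMarzo and He \cite{DH}, which builds on the leverage ratchet of \cite{ADHP} and on Coase's conjecture \cite{Co}. Their paper is the closest to ours. They describe the equilibria with gradual issuance for jump-diffusions, and find that $w=w_0$ and that shareholders are indifferent to maturity. For geometric Brownian motion they also prove uniqueness. Gains from debt have been obtained with history-dependent punishments by Malenko and Tsoy \cite{MT}, with issuance costs by Benzoni et al.\ \cite{BGGY}, and with discrete trading dates by Gamba and Saretto \cite{GS}. We use none of these devices. Multiple stationary equilibria are known for depreciating durable goods \cite{BS,DL}, and multiple Markov equilibria for sovereign debt with Poisson shocks \cite{AA}. We know of no earlier necessary and sufficient condition on the cash flow.

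Section \ref{s2} states the problem. Section \ref{s3} proves the uniqueness and existence results, and Section \ref{s4} applies them to particular processes. Section \ref{s5} deals with short maturities. The classical results that we use are collected in Section \ref{s6}.

\section{Optimal issuance and default problem}\label{s2}

Let $X$ be a L\'evy process started at $0$, with Gaussian coefficient $\sigma\ge0$ and L\'evy measure $\Pi$. If $X$ has bounded variation, $d$ denotes its drift. A compound Poisson process is understood to have no drift, and the zero process counts as one. We put $V=e^X$ and $\overline V_t=\sup_{s\le t}V_s$. The constants $r,\alpha,c,\gamma$ are strictly positive and $k=c+\gamma$. The following assumption is in force in the whole paper.

\begin{assumption}\label{h}
$\E V_t=e^{t\psi(1)}<\infty$ and $\delta:=r-\psi(1)>0$.
\end{assumption}

\begin{definition}
A strategy consists of a filtered probability space satisfying the usual conditions, a copy of $X$ which is a L\'evy process for its filtration $(\F_t)$, a stopping time $\tau\le\infty$, and an adapted c\`adl\`ag process $F\ge0$ of finite variation on $[0,\tau)$. For an initial debt $y\ge0$ we put $F_{0-}=y$, and we require
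$$\E\int_{[0,\tau)}e^{-rt}|dF_t|<\infty .$$
\end{definition}

This requirement does not depend on $y$. The filtration may be larger than that of $X$, so randomization is allowed. We write $Y=F/V$. The value of a bond under the strategy is the c\`adl\`ag version of
$$P_t=\E\left[\int_t^{t\vee\tau}ke^{-r(s-t)}ds\,\Big|\,\F_t\right].$$
Given a bounded Borel function $p:[0,\infty)\to[0,\infty)$, let $J(y)$ be the expectation in \eqref{wintro} and $w(y)$ its supremum over all strategies. A strategy is \emph{fairly priced} if almost surely $p(Y_t)=P_t$ for all $t<\tau$.

\begin{definition}\label{eq}
The function $p$ is an equilibrium if for every $y\ge0$ there is a fairly priced strategy $\mathcal S_y$ such that $J(y)=w(y)$ and $p(y)=\E P_0$.

The equilibrium is Markov perfect if these strategies can be chosen with the following property. Under each of them and for each $t$, given $\F_t$ and on $\{t<\tau\}$, the continuation $(X_{t+\cdot}-X_t,\ F_{t+\cdot}/V_t,\ \tau-t)$ has the law of $\mathcal S_{Y_t}$.
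\end{definition}

We identify two equilibria which agree on $(0,\infty)$. Our uniqueness results and upper bounds concern all equilibria, and the equilibria that we construct are Markov perfect.

By optional projection and Fubini's theorem,
\begin{equation}\label{fub}
\E\int_{[0,\tau)}e^{-rt}P_t\,dF_t=\E\int_0^\tau ke^{-rt}(F_t-y)\,dt .
\end{equation}
Hence a fairly priced strategy satisfies, for every initial debt $y$,
\begin{equation}\label{Jfair}
J(y)=\E\int_0^\tau e^{-rt}(\alpha V_t+\gamma F_t-ky)\,dt .
\end{equation}

\begin{notation}
For a convex Lipschitz function $w$ on $[0,\infty)$ we put $W(v,f)=vw(f/v)$ and
\begin{align*}
m_t(y)&=\frac1t\left(\E\left[\int_0^te^{-rs}(\alpha V_s-cy)\,ds+e^{-rt}W(V_t,y)\right]-w(y)\right),\\
\rho(y)&=\sup\{z\ge y:\ w\text{ is affine on }[y,z]\}.
\end{align*}
With $\mathbf e$ an independent exponential time of parameter $r$, we put
$$\chi=1-\mathcal L(0^-)=\Pp\Big(\inf_{t\le\mathbf e}X_t=0\Big).$$
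\end{notation}

Thus $m_t$ measures the gain from doing nothing until time $t$, and $\chi=0$ if and only if $0$ is regular for $(-\infty,0)$. The function $w_0$ is convex, nonincreasing and Lipschitz. It satisfies $w_0(0)=\alpha/\delta$ and $m_t\le0$. By \cite{Mo} (see also \cite[Theorem 3]{AK}), it vanishes exactly on $[b_0,\infty)$, where
$$b_0=\frac{r\alpha}{c\,\delta\,\E\inf_{t\le\mathbf e}V_t}.$$

\section{Equilibria}\label{s3}

We first show that an equilibrium with $w\ne w_0$ forces $\chi>0$. We then construct equilibria in both cases.

\subsection{Necessary conditions}

The first point of the next lemma is the convexity argument of \cite{Do} and \cite{DH}.

\begin{lemma}\label{nec}
Let $p$ be an equilibrium.
\begin{enumerate}
\item The function $w$ is convex, nonincreasing and Lipschitz, $w\ge w_0\ge0$, and $-p(y)$ is a subgradient of $w$ at $y$.
\item $m_t\le0$ for every $t>0$.
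\item If $w(y)>0$, then $\rho(y)<\infty$ and $\liminf_{t\downarrow0}m_t(y)\ge-\gamma(\rho(y)-y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{Jfair}, the strategy $\mathcal S_y$ used with initial debt $z$ yields $w(y)-p(y)(z-y)$. This affine function of $z$ lies below $w$ and touches it at $y$, and its slope is bounded and nonpositive. Keeping the debt constant gives $w\ge w_0$.

(2) Fix $\eps,n>0$. By (1), there are finitely many strategies $\mathcal S_{y_i}$ such that, for each initial debt in $[0,n]$, one of them is $\eps$-optimal. Realize them on independent spaces. Keep the debt equal to $y$ until time $t$. If $y/V_t\le n$, continue with the appropriate $\mathcal S_{y_i}$, scaled by $V_t$; otherwise default. The payoff is at most $w(y)$. Letting $\eps\to0$ and $n\to\infty$ gives $m_t(y)\le0$.

(3) Work under $\mathcal S_y$ and put
$$\Lambda_t(z)=\frac1{V_t}\E\left[\int_t^{t\vee\tau}e^{-r(s-t)}(\alpha V_s+\gamma F_s)\,ds\,\Big|\,\F_t\right]-P_tz .$$
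Let $H\in\F_t$ have positive probability and be contained in $\{t<\tau,\ V_t\ge1/n\}$. Under $\Pp(\cdot\mid H)$ the continuation at time $t$ is a fairly priced strategy, so $\E[\Lambda_t(z)\mid H]\le w(z)$ by \eqref{Jfair}. On $\{t\ge\tau\}$ we have $\Lambda_t=0$. By continuity in $z$, almost surely
\begin{equation}\label{Lam}
\Lambda_t(z)\le w(z)\quad\text{for all }z\ge0 .
\end{equation}

Since $\E\Lambda_0(y)=w(y)$, we have $\Lambda_0(y)=w(y)>0$ almost surely. Hence $\tau>0$, and $-P_0$ is a subgradient of $w$ at $y$. It is also a subgradient at $F_0$, because $P_0=p(F_0)$. So $w$ is affine between $y$ and $F_0$, and $F_0\le\rho(y)$.

Now cut the integral \eqref{Jfair} at time $t$ and use \eqref{Lam} with $z=y/V_t$:
$$w(y)\le\E\int_0^{t\wedge\tau}e^{-rs}(\alpha V_s+\gamma F_s-ky)\,ds+\E\,e^{-rt}W(V_t,y).$$
Dominated convergence gives $\liminf m_t(y)\ge-\gamma\,\E(F_0-y)\ge-\gamma(\rho(y)-y)$.

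Finally, if $\rho(y)=\infty$, then $w$ is a strictly positive constant on $[y,\infty)$. Then $p(y+1)=0$, so $\mathcal S_{y+1}$ defaults at once and $w(y+1)=0$. This is a contradiction.
\end{proof}

Let $\tilde\Pp$ have density $e^{X_t-t\psi(1)}$ on $\sigma(X_s,s\le t)$. Under $\tilde\Pp$, $X$ is a L\'evy process with Gaussian coefficient $\sigma$ and L\'evy measure $\tilde\Pi(dz)=e^z\Pi(dz)$. In the bounded variation case its drift is still $d$. Put $R_t=e^{-X_t}-1$, and let $\nu$ be the image of $\tilde\Pi$ under $z\mapsto e^{-z}-1$. Then
\begin{equation}\label{ess}
\E\,e^{-rt}W(V_t,y)=e^{-\delta t}\,\tilde\E\, w(y(1+R_t)),\qquad \tilde\E R_t=e^{-t\psi(1)}-1 .
\end{equation}

\begin{lemma}\label{small}
Let $f\ge0$ be continuous on $[-1,\infty)$, with at most linear growth.
\begin{enumerate}
\item If $f$ vanishes near $0$, then $t^{-1}\tilde\E f(R_t)\to\int f\,d\nu<\infty$ as $t\downarrow0$.
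\item If $C\ge0$ and $f(s)\ge Cs^2$ for small $s>0$, then $\liminf t^{-1}\tilde\E f(R_t)\ge\int f\,d\nu+C\sigma^2/2$.
\end{enumerate}
In particular, let $w$ be convex and Lipschitz, and suppose that for some constants $u,\pi$ the function $g(z)=w(z)-u+\pi z$ vanishes near $y>0$. Then $m_t(y)$ converges to
\begin{equation}\label{m}
m(y)=\alpha-\delta u+(r\pi-c)y+\int g(ye^{-z})\,e^z\,\Pi(dz).
\end{equation}
\end{lemma}

\begin{proof}
For (1) we use Proposition \ref{levy}(a) twice. The part of $f$ on $\{s<0\}$ is bounded, and we work under $\tilde\Pp$. For the part on $\{s>0\}$, the function $e^zf(e^{-z}-1)\1_{z<0}$ is bounded, and we work under $\Pp$.

For (2), write $f=f\varphi+f(1-\varphi)$, where $\varphi$ is a continuous cut-off equal to $1$ near $0$. By Proposition \ref{levy}(b) and Fatou's lemma, the first term contributes at least $C\sigma^2/2$. Apply (1) to the second term and shrink the support of $\varphi$. Formula \eqref{m} follows from (1) and \eqref{ess}.
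\end{proof}

The next lemma is the main step towards uniqueness.

\begin{lemma}\label{key}
Let $w$ be convex and Lipschitz, with $m_t\le0$ for all $t$. Suppose that $w$ is affine on $[y_*,\rho]$, where $0\le y_*<\rho<\infty$, and that for some $\eta>0$
\begin{equation}\label{sand}
-\gamma(\rho-y)\le m(y)\le-\eta(\rho-y),\qquad y_*<y<\rho .
\end{equation}
Then $\chi>0$.
\end{lemma}

\begin{proof}
Write $w$ as the sum of an affine function and two nonnegative convex functions $g_-$ and $g_+$, which vanish on $[y_*,\infty)$ and on $[0,\rho]$ respectively. Use the variable $x$ defined by $y=\rho(1+x)$. Put $G(x)=g_+(\rho(1+x))$, and let $q$ be the left derivative of $G$. Thus $G(x)=0$ for $x\le0$, and $G(x)\le xq(x)$ for $x>0$. By \eqref{ess}, for $x$ near $0$,
\begin{equation}\label{split}
m_t(\rho(1+x))=\phi_t(x)+\frac1t\left[e^{-\delta t}\,\tilde\E\, G\big(x+(1+x)R_t\big)-G(x)\right].
\end{equation}
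Here $\phi_t$ collects the contributions of the running payoff, the affine part and $g_-$. By Lemma \ref{small}, it converges to a finite convex function $\phi$ on a neighbourhood of $0$.

\smallskip\noindent
\emph{Step 1: to the left of $\rho$.} For small $x<0$, the limit of \eqref{split} is $\phi(x)+K(x)$, where
$$K(x)=\int_{s>0}G\big(s+(1+s)x\big)\,\nu(ds).$$
By \eqref{sand} and monotone convergence,
\begin{equation}\label{left}
\phi(0)+K(0)=0,\qquad \eta\rho\le\phi'(0^-)+K'(0^-)\le\gamma\rho,
\end{equation}
and $K'(0^-)=\int_{s>0}(1+s)q(s)\,\nu(ds)$. In particular
\begin{equation}\label{int}
\int_{s>0}q(s)\,\nu(ds)<\infty .
\end{equation}

\smallskip\noindent
\emph{Step 2: to the right of $\rho$.} For small $x>0$ put
$$f_x(s)=G\big(x+(1+x)s\big)-G(x)-(1+x)s\,q(x)\ge0 .$$
From $m_t\le0$, \eqref{ess}, \eqref{split} and Lemma \ref{small}(2) with $C=0$, we get
\begin{equation}\label{right}
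0\ge\phi(x)-\delta G(x)-\psi(1)(1+x)q(x)+\int f_x\,d\nu .
\end{equation}
We have $x+(1+x)s=s+(1+s)x$. The convexity of $G$ and the bounds $G\ge0$, $G(x)\le xq(x)$ therefore give
\begin{align*}
f_x(s)&\ge G(s)+x(1+s)q(s)-xq(x)-(1+x)s\,q(x)&&\text{for }s>x,\\
f_x(s)&\ge(1+x)(|s|-x)^+q(x)&&\text{for }s<0 .
\end{align*}
By \eqref{int}, the $\nu$-integral of $G(s)+x(1+s)q(s)$ over $(0,x]$ is $o(x)$. Its integral over $(x,\infty)$ is thus $K(0)+xK'(0^-)-o(x)$. Moreover $\phi(x)\ge\phi(0)+x\phi'(0^-)$. Insert these bounds in \eqref{right} and use \eqref{left}. For all small $x>0$ we obtain
\begin{equation}\label{hopf}
q(x)B(x)\ge\frac{\eta\rho}{2}\,x,\qquad B(x)=\delta x+x\,\nu(x,\infty)+(1+x)D(x),
\end{equation}
where
$$D(x)=\psi(1)+\int_{s>x}s\,\nu(ds)-\int_{s<0}(|s|-x)^+\nu(ds).$$

\smallskip\noindent
\emph{Step 3: $X$ has bounded variation and $d\ge0$.} The quantity $\Sigma(x)=\int_{s\ge x}s\,\nu(ds)$ is finite for $x>0$. Suppose that $\Sigma(0^+)=\infty$. Then $B=O(\Sigma)$ from above, so \eqref{int} and \eqref{hopf} show that $s/\Sigma(s)$ is $\nu$-integrable near $0^+$. This is impossible, since for each small $x_0$
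$$\int_{[x,x_0)}\frac{s\,\nu(ds)}{\Sigma(s)}\ge\frac{\Sigma(x)-\Sigma(x_0)}{\Sigma(x)}\longrightarrow1\qquad(x\downarrow0).$$
Hence $\Sigma(0^+)<\infty$ and $x\,\nu(x,\infty)\to0$. It follows that $B(x)$ tends to
$$D(0^+)=\psi(1)+\int s\,\nu(ds)=\psi(1)-\int(e^z-1)\,\Pi(dz)\in[-\infty,\infty).$$
By \eqref{hopf}, $D(0^+)\ge0$, so $\int(1\wedge|z|)\,\Pi(dz)<\infty$.

As $B$ is bounded near $0$, \eqref{hopf} also gives $G(s)\ge Cs^2$ for some $C>0$ and all small $s>0$. Take $x=0$ in \eqref{split}. Lemma \ref{small}(2) yields $0\ge\phi(0)+K(0)+C\sigma^2/2$, so $\sigma=0$ by \eqref{left}. Thus $X$ has bounded variation and $d=D(0^+)\ge0$.

\smallskip\noindent
\emph{Step 4: irregularity.} If $d>0$, then $\chi>0$ by Theorem \ref{reg}. If $d=0$ and $\nu(0,\infty)<\infty$, then $X$ is nondecreasing until its first negative jump, and again $\chi>0$.

There remains the case $d=0$, $\nu(0,\infty)=\infty$. By \eqref{int} we have $q(0^+)=0$, and $q(x)\nu(x,\infty)\to0$ by dominated convergence. Furthermore
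$$D(x)\le\int_{s<0}(|s|\wedge x)\,\nu(ds)\le I(x):=\int_0^x\tilde\Pi(z,\infty)\,dz .$$
So \eqref{hopf} gives $q(x)I(x)\ge\eta\rho x/4$ for small $x$. By \eqref{int}, $s/I(s)$ is $\nu$-integrable near $0^+$. This function is nondecreasing, and $e^{|z|}-1\ge|z|$. Hence
$$\int_{(-1,0)}\frac{|z|}{I(|z|)}\,\tilde\Pi(dz)<\infty .$$
By Theorem \ref{reg}, $0$ is irregular for $(-\infty,0)$ under $\tilde\Pp$. The same holds under the locally equivalent measure $\Pp$.
\end{proof}

\begin{proposition}\label{uniq}
If $\chi=0$, then $w=w_0$ in every equilibrium.
\end{proposition}

\begin{proof}
The function $w-w_0$ is continuous and nonnegative, and it is nonincreasing on $[b_0,\infty)$. It therefore attains its maximum $\Delta$ at some $y_*\ge0$. Suppose that $\Delta>0$. Use $w\le w_0+\Delta$, with equality at $y_*$, and the inequality $m_t\le0$ for $w_0$. This gives, for $w$,
$$m_t(y_*)\le-\Delta\,\frac{1-e^{-\delta t}}{t}.$$
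By Lemma \ref{nec}(3), $\rho=\rho(y_*)$ belongs to $(y_*,\infty)$.

On $[y_*,\rho]$ the function $m_t$ is convex, because $w$ is affine there and $W(V_t,\cdot)$ is convex. Since $m_t(\rho)\le0$, the upper bound in \eqref{sand} holds with $\eta=\delta\Delta/(\rho-y_*)$. For $y_*<y<\rho$ we have $w(y)>0$ and $\rho(y)=\rho$, so Lemma \ref{nec}(3) gives the lower bound. Lemma \ref{key} now contradicts $\chi=0$.
\end{proof}

\subsection{Construction of equilibria}

In this subsection we start from a convex function $w$ and define the price by
\begin{equation}\label{price}
p(y)=-w'(y^-)\quad(y>0),\qquad p(0)=-w'(0^+).
\end{equation}

\begin{lemma}\label{verif}
Let $w\ge0$ be convex, nonincreasing and Lipschitz, with $m_t\le0$ for all $t$. For the price \eqref{price}, every strategy satisfies $J(y)\le w(y)$.
\end{lemma}

\begin{proof}
Suppose first that $w$ is of class $C^1$. Extend $F$ by $F_t=F_{\tau-}$ for $t\ge\tau$. Let $h>0$, $t_i=ih$ and $F_{t_{-1}}=y$. By convexity,
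$$W(V_{t_i},F_{t_i})+p(Y_{t_i})(F_{t_i}-F_{t_{i-1}})\le W(V_{t_i},F_{t_{i-1}}).$$
Together with $m_h\le0$, this shows that
$$e^{-rt_j}W(V_{t_j},F_{t_j})+\sum_{i\le j}e^{-rt_i}p(Y_{t_i})(F_{t_i}-F_{t_{i-1}})+\sum_{i<j}\int_{t_i}^{t_{i+1}}e^{-rs}(\alpha V_s-cF_{t_i})\,ds$$
is a supermartingale in $j\ge0$, with initial value at most $w(y)$. Stop it at the first $t_j\ge\tau$ and drop the first term, which is nonnegative. Then let $j\to\infty$ and $h\to0$. Since $p(Y)$ is right-continuous, dominated convergence gives $J(y)\le w(y)$.

In general, put $w^\eta(y)=\eta^{-1}\int_1^{1+\eta}W(v,y)\,dv$. Each $W(v,\cdot)$ satisfies $m_t\le0$ with $v\alpha$ in place of $\alpha$, and therefore also with $\alpha$. So $w^\eta$ satisfies the assumptions and is of class $C^1$. Its price $\eta^{-1}\int_1^{1+\eta}p(y/v)\,dv$ tends boundedly to $p(y)$ at every $y$. It remains to let $\eta\to0$.
\end{proof}

We treat two cases together.

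\smallskip\noindent
\textbf{Case R.} Here $\chi=0$. We take $w=w_0$, $a=0$, $b=b_0$ and $\pi=c/r$.

\smallskip\noindent
\textbf{Case I.} Here $\chi>0$ and $X$ is not a compound Poisson process. Then $0$ is regular for $(0,\infty)$, for otherwise $X$ would stay at $0$ during an initial interval. Let $T_\ell=\inf\{t:V_t\le\ell\,\overline V_t\}$. We are given numbers $u>\alpha/\delta$, $\pi>0$ and $\ell\in(0,1)$ such that
\begin{align}
&\frac\alpha u-\delta+\Big(r-\frac c\pi\Big)\ell+\int(\ell-e^z)^+\,\Pi(dz)>0,\label{C1}\\
&r\pi-c\le\gamma\chi-k\,\E e^{-rT_\ell}.\label{C2}
\end{align}
We take
\begin{equation}\label{obst}
w(y)=\sup_\tau\E\left[\int_0^\tau e^{-rt}(\alpha V_t-cy)\,dt+e^{-r\tau}(uV_\tau-\pi y)^+\1_{\tau<\infty}\right].
\end{equation}

In both cases $w$ satisfies the assumptions of Lemma \ref{verif}; the inequality $m_t\le0$ comes from Theorem \ref{os}.

\begin{lemma}\label{shape}
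In Case I there are numbers $0<a\le\ell b<\infty$ such that $w(y)=u-\pi y$ exactly on $[0,a]$ and $w=0$ exactly on $[b,\infty)$.

In both cases $p$ is continuous on $[0,b]$ and strictly decreasing on $[a,b]$, and $p(a)=\pi$. If $a<y<b$ and $S_y$ is the exit time of $y/V$ from $(a,b)$, then
\begin{equation}\label{pform}
p(y)=\E\left[\int_0^{S_y}ce^{-rt}dt+\pi e^{-rS_y}\1_{\{S_y<\infty,\ y/V_{S_y}\le a\}}\right].
\end{equation}
\end{lemma}

\begin{proof}
Consider Case I. Since $\delta u>\alpha$, the process $\int_0^t\alpha e^{-rs}V_s\,ds+ue^{-rt}V_t$ is a positive supermartingale, so $w(0)=u$. By convexity the two contact sets are intervals $[0,a]$ and $[b,\infty)$, with $0\le a\le u/\pi\le b\le\infty$. In both cases $S_y$ is optimal, by Theorem \ref{os}.

If $a=0$, the terminal reward at $S_y$ is zero. Then $w(y)\le\alpha/\delta$ for all $y>0$, which contradicts $w(0)=u$. If $b=\infty$, then $S_y\to\infty$ as $y\to\infty$, and $w(y)\le u-cy\,\E\int_0^{S_y}e^{-rt}dt$ becomes negative. Finally, suppose that $a>y_1:=\ell u/\pi$. In \eqref{m} we have $g(y)\ge(\pi y-u)^+$, so $m(y_1)/u$ is at least the left side of \eqref{C1}. This contradicts $m_t\le0$. Hence $a\le\ell u/\pi\le\ell b$.

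Return to both cases and fix $y\in(a,b)$. For an initial debt $z$, stop at $S_y$, and take the reward $uV-\pi z$ if $y/V_{S_y}\le a$ and $0$ otherwise. The payoff is an affine function of $z$ which lies below $w$ and touches it at $y$. Its slope is minus the right side of \eqref{pform}. That expression is continuous in $y$ by Proposition \ref{levy}(c). So $w$ is of class $C^1$ on $(a,b)$ and \eqref{pform} holds. As $y\downarrow a$, the expression tends to $\pi$. In Case I this follows from the regularity of $0$ for $(0,\infty)$, and in Case R from $S_y\to\infty$. Left continuity at $b$ holds by definition.

Suppose that $w$ is affine near some $y\in(a,b)$. The affine function above then equals $w$ near $y$, so $S_y$ is optimal for every $z$ near $y$. By Theorem \ref{os}, for these $z$,
\begin{equation}\label{out}
z/V_{S_y}\notin(a,b)\quad\text{almost surely on }\{S_y<\infty\}.
\end{equation}
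In Case I, fix a small $\eta>0$. By regularity there is $\eta'>0$ such that, with positive probability, $X$ exceeds $\eta'$ strictly before it leaves $(-\eta,\eta)$. Iterating with the strong Markov property, we find that $ae^{-\eta}<y/V_{S_y}\le a$ with positive probability. This contradicts \eqref{out} for $z=ye^\eta$. In Case R the same argument applies to $-X$, at the boundary $b$, with $z=ye^{-\eta}$.
\end{proof}

For $y\in[a,b)$, the \emph{floor policy} issues just enough debt to keep the leverage at or above $a$:
$$F_t=y\vee a\overline V_t,\qquad \zeta=\inf\{t:Y_t\ge b\}.$$
In Case R it issues nothing. We shall use the following consequence of integration by parts and Proposition \ref{levy}(e). If $F$ is nondecreasing and $F\le CV$ on $[0,\tau)$, then
\begin{equation}\label{bound}
\E\int_{[0,\tau)}e^{-rt}dF_t\le C\Big(\E\sup_te^{-rt}V_t+\frac r\delta\Big)<\infty .
\end{equation}

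\begin{lemma}\label{mart}
There is $\theta\in[0,\gamma]$ such that, under the floor policy, the following processes stopped at $\zeta$ are martingales:
\begin{align*}
M^1_t&=e^{-rt}p(Y_t)\1_{t<\zeta}+\int_0^te^{-rs}(c+\theta\1_{Y_s=a})\,ds,\\
M^2_t&=e^{-rt}W(V_t,F_t)+\int_0^te^{-rs}(\alpha V_s-cF_s)\,ds+\pi\int_{[0,t]}e^{-rs}dF_s .
\end{align*}
\end{lemma}

\begin{proof}
In Case R, take $\theta=0$ and use \eqref{pform} and Theorem \ref{os}. We turn to Case I.

Start from $y=a$. Then $\{Y_t=a\}=\{V_t=\overline V_t\}$, and by Proposition \ref{levy}(d) this event has probability $\Pp(\inf_{s\le t}X_s=0)$. As $\chi>0$, this probability tends to $1$ when $t\downarrow0$. Hence the affine function
$$\theta\longmapsto\E\int_0^\zeta e^{-rt}(c+\theta\1_{Y_t=a})\,dt$$
is strictly increasing. Since $a\le\ell b$, we have $\zeta\ge T_\ell$. The value at $\gamma$ is therefore at least $(c+\gamma\chi-k\,\E e^{-rT_\ell})/r$, which is at least $\pi$ by \eqref{C2}. Let $\theta\le\gamma$ be the point where the value is $\pi$. For $y\in(a,b)$, the strong Markov property at $S_y$ and \eqref{pform} show that the same expectation equals $p(y)$. So $M^1$ stopped at $\zeta$ is a martingale.

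For $M^2$, fix a small $\eta>0$. Let $F^\eta$ start from $y$ and be raised to $(1+\eta)aV$ each time the leverage is at most $a$. These issues are locally finite in number, and $F\le F^\eta\le(1+\eta)F$. Define $M^{2,\eta}$ like $M^2$, with $F^\eta$ in place of $F$, and stop it at
$$\zeta_\eta=\inf\{t:Y_t\ge b/(1+\eta)\}.$$
Between two issues it is a martingale, by Theorem \ref{os}. An issue of size $\Delta F^\eta$ at time $t$ adds an amount between $0$ and $e^{-rt}\big(\pi-p((1+\eta)a)\big)\Delta F^\eta$. By \eqref{bound} and the continuity of $p$ at $a$, the expected sum of these amounts tends to $0$ with $\eta$. Integration by parts also shows that $\sup_{t\le\zeta}|M^{2,\eta}_t-M^2_t|\to0$ in $L^1$. By quasi-left-continuity, $\zeta_\eta\uparrow\zeta$ and $M^2_{t\wedge\zeta_\eta}\to M^2_{t\wedge\zeta}$, and this convergence is dominated. So $M^2$ stopped at $\zeta$ is a martingale.

It remains to see that $\theta\ge0$. Start again from $y=a$. The measure $dF$ is carried by $\{Y=a\}$, where $p(Y)=\pi$. The two martingales and the computation leading to \eqref{fub} give
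$$u=w(a)+\pi a=\E\int_0^\zeta e^{-rt}(\alpha V_t+\theta F_t\1_{Y_t=a})\,dt .$$
Since $u>\alpha/\delta$, we have $\theta>0$.
\end{proof}

The floor policy thus earns $w$, but its bonds are in general worth more than $p$. We correct this by further issuance, which lowers their value at no cost to the shareholders.

\begin{proposition}\label{exist}
In Cases R and I, the price \eqref{price} is a Markov perfect equilibrium with value function $w$.
\end{proposition}

\begin{proof}
By Lemma \ref{verif}, it suffices to construct fairly priced strategies $\mathcal S_y$ with $J(y)\ge w(y)$, $\E P_0=p(y)$ and the Markov property of Definition \ref{eq}. For $y>b$ we default at once. For $y<a$ we take $\mathcal S_y=\mathcal S_a$, whose payoff is $w(a)+\pi(a-y)=w(y)$. There remains $y\in[a,b]$. Let $p^{-1}:[p(b),\pi]\to[a,b]$ be the inverse of $p$, and let $\omega$ be its modulus of continuity.

\smallskip\noindent
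\emph{Step 1: approximate strategies.} Fix $\eps\in(0,\pi)$ and $y\in[a,b)$. Take an independent Poisson clock of rate $\gamma/\eps$. Between its rings, follow the floor policy and default when $Y\ge b$. A ring which occurs when $Y=a$ is ignored with probability $\theta/\gamma$. At any ring which is not ignored, put
$$x=p(Y),\qquad x'=\max\Big(x-\eps,\ \frac{x+p(b)}2\Big).$$
With probability $(x-\eps)^+/x'$, issue debt up to the leverage $p^{-1}(x')<b$. Otherwise default. Let $\tau$ be the default time and $P^\eps_t=p(Y_t)\1_{t<\tau}$.

\smallskip\noindent
\emph{Step 2: estimates.} A ring which is not ignored lowers $P^\eps$ by $x\wedge\eps$ on average. These rings occur at rate $(\gamma-\theta\1_{Y=a})/\eps$. Using $M^1$, we see that
\begin{equation}\label{Peps}
e^{-rt}P^\eps_t+\int_0^{t\wedge\tau}ke^{-rs}ds-\int_0^{t\wedge\tau}e^{-rs}\frac\gamma\eps(\eps-P^\eps_s)^+ds
\end{equation}
is a martingale. A ring at a price below $\eps$ causes default. So, given $\F_t$, the expected increase of the last integral after time $t$ is at most $\eps e^{-rt}$. Therefore
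\begin{equation}\label{e1}
|P^\eps_t-P_t|\le\eps\quad\text{for all }t .
\end{equation}

An issue at a ring lowers the sum of $W(V,F)$ and the proceeds by at most $V\eps\,\omega(\eps)$. Default at a ring has probability at most $\eps/x$, and it is possible only if $x-p(b)<2\eps$. It costs $Vw(Y)\le Vx(b-Y)\le Vx\,\omega(2\eps)$. The mean loss at a ring is thus at most $2\eps\,\omega(2\eps)V$. Using $M^2$, we get $J(y)\ge w(y)-2\gamma\,\omega(2\eps)/\delta$. By \eqref{fub}, \eqref{bound} and \eqref{e1}, it follows that
\begin{equation}\label{e2}
\E\int_0^\tau e^{-rt}(\alpha V_t+\gamma F_t-ky)\,dt\ge w(y)-o(1)
\end{equation}
as $\eps\to0$, uniformly in $y$.

Let $\mu^\eps_y$ be the law of $(X,P^\eps)$, with the Skorokhod topology for $X$ and the norm of $L^1(e^{-2rt}dt)$ for $P^\eps$. Start two copies from $y\le\hat y$, with the same $X$, the same clock and the same uniform variables for the random choices. Both $x'$ and $(x-\eps)^+/x'$ are nondecreasing in $x$, and rings are ignored only at the highest price. Hence $P^\eps\ge\hat P^\eps$ at all times, and $\tau\ge\hat\tau$. By \eqref{Peps},
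$$\E\,e^{-rt}|P^\eps_t-\hat P^\eps_t|\le p(y)-p(\hat y)+\eps .$$
So the bounded Lipschitz distance between the two laws satisfies
\begin{equation}\label{e3}
\operatorname{dist}(\mu^\eps_y,\mu^\eps_{\hat y})\le\big(|p(y)-p(\hat y)|+\eps\big)/r .
\end{equation}

\smallskip\noindent
\emph{Step 3: passage to the limit.} Freeze $F$ at default. It is then nondecreasing and bounded by $b\overline V$. By Helly's theorem, the laws of $(X,F,\tau)$ are tight, where $\tau\in[0,\infty]$ and $F$ carries the topology of convergence at continuity points in $(0,\infty)$. Along a convergent sequence we may assume almost sure convergence, by Skorokhod's representation theorem. The limit satisfies $a\le Y_t\le b$ for $t<\tau$. Since $p$ is continuous on $[a,b]$, the prices converge, for all but countably many $t$, to
$$P^0_t:=p(Y_t)\1_{t<\tau}.$$
Thus the laws $\mu_y^\eps$ form a relatively compact set. By \eqref{e3} and a diagonal extraction, there are $\eps_n\to0$ and a weakly continuous family $(\mu_y)_{y\in[a,b]}$ such that $\mu^{\eps_n}_{y_n}\to\mu_y$ whenever $y_n\in[a,b)$ and $y_n\to y$.

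Fix $y\in[a,b]$ and take a limit $(X,F,\tau)$ along such a sequence. Let $(\F_t)$ be the usual augmentation of the filtration generated by $(X_t,F_t,\1_{t<\tau})$. Call $t>0$ good if this process is almost surely continuous at $t$. All but countably many times are good. Let $t$ be good, let $\Phi$ be a bounded continuous function of this process at finitely many good times in $(0,t]$, and let $\Xi$ be bounded and continuous. The properties of the approximate strategies pass to the limit. Namely, $X_{t+\cdot}-X_t$ is independent of $\Phi$, and
\begin{align*}
\E[\Phi P^0_t]&=\E\Big[\Phi\int_t^{t\vee\tau}ke^{-r(s-t)}ds\Big],\\
\E\big[\Phi\,\1_{t<\tau}\,\Xi(X_{t+\cdot}-X_t,P^0_{t+\cdot})\big]&=\E\big[\Phi\,\1_{t<\tau}\,\mu_{Y_t}(\Xi)\big].
\end{align*}
By a monotone class argument and right continuity, these three statements hold for all $t\ge0$ and all bounded $\F_t$-measurable $\Phi$.

With \eqref{bound}, the first statement shows that the limit is a strategy, which we call $\mathcal S_y$. The second gives $P=P^0$, so $\mathcal S_y$ is fairly priced. In particular $P^0_t>0$ almost surely on $\{t<\tau\}$. Hence $(X,P^0)$ determines $\tau$, and it determines $F=Vp^{-1}(P^0)$ on $[0,\tau)$. The third statement is therefore the Markov property.

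Finally, \eqref{e1} at $t=0$ gives $p(y)=\E\int_0^\tau ke^{-rt}dt=\E P_0$ in the limit. The integrands in \eqref{e2} are uniformly integrable, because $F\le bV$ before default. So \eqref{e2} and \eqref{Jfair} give $J(y)\ge w(y)$.
\end{proof}

\begin{theorem}\label{thR}
Under Assumption \ref{h}, suppose that $\mathcal L$ is continuous at $0$. Then there is exactly one equilibrium. It is Markov perfect, its value function is $w_0$, and
$$p(y)=\frac cr\left(1-\mathcal L\Big(\ln\frac y{b_0}\Big)\right),\qquad y>0 .$$
\end{theorem}

\begin{proof}
Existence is Case R of Proposition \ref{exist}, and the formula is \eqref{pform}. Since $\mathcal L(0^-)=1$, the function $w_0$ is differentiable on all of $(0,\infty)$. By Proposition \ref{uniq} and Lemma \ref{nec}(1), every equilibrium equals $-w_0'$ there.
\end{proof}

\begin{theorem}\label{thI}
Under Assumption \ref{h}, suppose that $\mathcal L$ is discontinuous at $0$ and that $X$ is not a compound Poisson process. Let $0<\beta<\gamma(1-\mathcal L(0^-))$. For every $u>w_0(0)$ close enough to $w_0(0)$, there is a Markov perfect equilibrium such that $w(0)=u$ and $p=(c+\beta)/r$ near $0$.
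\end{theorem}

\begin{proof}
Put $\pi=(c+\beta)/r$. Since $T_\ell\to\infty$ as $\ell\to0$, we can fix $\ell$ such that \eqref{C2} holds. The left side of \eqref{C1} is at least $\alpha/u-\delta+\beta\ell/\pi$, which is strictly positive for $u$ close to $\alpha/\delta$. Apply Case I of Proposition \ref{exist}.
\end{proof}

\begin{corollary}
Under Assumption \ref{h}, if $X$ is not a compound Poisson process, the following are equivalent: the Coase property holds; the equilibrium is unique; $w_0$ is differentiable at $b_0$; $0$ is regular for $(-\infty,0)$.
\end{corollary}

\begin{proof}
Combine the two theorems with \cite[Theorem 6]{AK}, which gives the equivalence of the last two statements.
\end{proof}

\subsection{Application to Finance}\label{fin}

Suppose now, as in \cite{DH}, that the bonds are repaid at par at rate $\xi\ge0$, so that their mean maturity is $1/\xi$. If $\bar F$ is the outstanding face value, the discounted flow to the shareholders is
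$$e^{-rt}\big[(\alpha V_t-(c+\xi)\bar F_t)\,dt+p\,(d\bar F_t+\xi\bar F_t\,dt)\big].$$
One unit of face value pays its holder at rate $(k+\xi)e^{-\xi t}$. With $F_t=e^{\xi t}\bar F_t$, this is the model of Section \ref{s2} for the data
$$X_t+\xi t,\qquad r+\xi,\qquad c+\xi,\qquad k+\xi .$$
We call it the $\xi$-model. The quantities $\alpha$, $\gamma$, $\delta$, $\Pi$ and the leverage are unchanged. Theorems \ref{thR}, \ref{thI} and \ref{reg} give the following result.

\begin{corollary}\label{mat}
Under Assumption \ref{h}, if $X$ has unbounded variation, then for every $\xi$ the equilibrium is unique and $w(0)=\alpha/\delta$. If $X$ has bounded variation, the same holds for $\xi<-d$, whereas for $\xi>-d$ there is a continuum of equilibria with $w(0)>\alpha/\delta$.
\end{corollary}

\section{Examples}\label{s4}

\subsection{Brownian motion and jump-diffusion processes}

If $\sigma>0$, Theorem \ref{thR} applies for every L\'evy measure compatible with Assumption \ref{h}. For a standard Brownian motion and $r>1/2$, we have $\mathcal L(x)=e^{x\sqrt{2r}}$ for $x<0$. Hence
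$$p(y)=\frac cr\Big(1-(y/b_0)^{\sqrt{2r}}\Big)^+,$$
which is the equilibrium of \cite{DH}. The theorem also covers pure jump processes of unbounded variation, such as the normal inverse Gaussian process.

\subsection{Variance gamma process}\label{vg}

Let $\sigma=0$ and
$$\Pi(dz)=\frac A{|z|}\big(e^{-\eta_1z}\1_{z>0}+e^{\eta_2z}\1_{z<0}\big)\,dz,\qquad A>0,\ \eta_1>1,\ \eta_2>0 .$$
The integral of Theorem \ref{reg} diverges like $\int_{0^+}dz/(z|\ln z|)$. So the Coase property holds in the $\xi$-model if and only if $d+\xi\le0$.

\subsection{Poisson process}

In this example an equilibrium with a gain is explicit and uses no randomization. Let $X_t=dt-N_t$, where $d\ge0$ and $N$ is a Poisson process of intensity $\lambda$. Put $\pi=k/(r+\lambda)$, and suppose that $\pi d<c$ and $\pi\lambda e^{-1}<\gamma$. Let
$$a=\frac\alpha{c-\pi d},\qquad w(y)=\pi(a-y)^+,\qquad p=\pi\1_{[0,a]}.$$
When the debt is kept constant, the drift of the discounted equity value plus dividends, per unit of $e^{-rt}V_t$, equals
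$$-\gamma(a-y)+\lambda\pi(ae^{-1}-y)^+\quad\text{for }y\le a,\qquad\alpha-cy\quad\text{for }y>a .$$
Both expressions are nonpositive, so Lemma \ref{verif} applies.

For $y\le a$, take $F_t=aV_t$ and default at the first jump of $N$. This strategy is fairly priced. After the initial issue, its dividend rate is $(\alpha-ca+\pi da)V_t=0$, so it earns $\pi(a-y)$. For $y>a$, default at once. Thus $p$ is a Markov perfect equilibrium, and
$$w(0)=\frac{\alpha+a(\gamma-\pi\lambda e^{-1})}\delta>w_0(0).$$

\section{Short maturities. Case of a bounded variation process}\label{s5}

\subsection{Notations and hypothesis}

In this section $X$ has bounded variation. We write $X=X^+-X^-$, where the subordinators $X^+$ and $X^-$ are its positive and negative variations. By Assumption \ref{h}, $C_+=\ln\E e^{X^+_1}$ is finite. Put
$$\kappa(\ell)=\int_{z<\ln\ell}e^z\,\Pi(dz),\qquad\Gamma=\sup_{0<\ell\le1}\big(\gamma\ell-\kappa(\ell)\big).$$
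Since $\kappa(\ell)=o(\ell)$ as $\ell\to0$, we have $\Gamma>0$. Define
$$U^*=\frac\alpha{\delta-\Gamma}\quad\text{if }\Gamma<\delta,\qquad U^*=\infty\quad\text{otherwise}.$$

This is the optimum of the static trade-off theory for instantaneous debt (see \cite{Ab} for a model of this kind). Consider a firm committed to keeping such debt equal to a fraction $\ell$ of its value. Per unit of value, it receives the subsidy $\gamma\ell$. It is lost at the first jump which takes its value below its debt, and this costs $\kappa(\ell)$ per unit of time. Its value is therefore $\alpha/(\delta-\gamma\ell+\kappa(\ell))$ when the denominator is positive, and $U^*$ corresponds to the best choice of $\ell$.

\subsection{Limit of the equilibrium values}

\begin{theorem}\label{thM}
Under Assumption \ref{h}, let $X$ have bounded variation. Let $\mathcal U_\xi$ be the set of the values $w(0)$ of all equilibria of the $\xi$-model.
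\begin{enumerate}
\item For $\xi>0$, every $u\in\mathcal U_\xi$ satisfies $\alpha/u\ge\delta-\Gamma-\gamma(C_++\delta)/\xi$.
\item Each $u\in(\alpha/\delta,U^*)$ is the value $w(0)$ of a Markov perfect equilibrium for all large $\xi$.
\end{enumerate}
Consequently $\sup\mathcal U_\xi\to U^*$ as $\xi\to\infty$.
\end{theorem}

\begin{proof}
(1) We may suppose that $u=w(0)>\alpha/\delta$. We first bound the default level $b=\inf\{y:w(y)=0\}$. By convexity, the derivative of $W(\cdot,y)$ lies in $[0,u]$. So $W(v,y)\le w(y)+u(v-1)^+$. Since $X_t+\xi t\le X^+_t+\xi t$, we obtain
$$\limsup_{t\downarrow0}m_t(y)\le\alpha-(c+\xi)y+u(\xi+C_+).$$
If $w(y)>0$, Lemma \ref{nec}(3) then gives
$$(c+\xi)y\le\alpha+u(\xi+C_+)+\gamma(\rho(y)-y).$$
The last term can be removed: if $\rho(y)>y$, apply the inequality at points increasing to $\rho(y)$. As $\alpha\le\delta u$, we conclude that
\begin{equation}\label{bb}
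b\le u\Big(1+\frac{C_++\delta}\xi\Big).
\end{equation}

Next, $m_t(0)\to\alpha-\delta u<0$. By Lemma \ref{nec}(3), $a=\rho(0)$ belongs to $(0,b]$. Write $w(y)=u-\pi y+g(y)$, with $g=0$ on $[0,a]$. On $(0,a)$ the function $m$ is given by \eqref{m} for the $\xi$-model. It is convex and satisfies $-\gamma(a-y)\le m(y)\le0$. Hence $m(a^-)=0$ and $m'(a^-)\le\gamma$. With $h(y)=yg'(y^-)-g(y)$, this yields
$$\gamma a\ge a\,m'(a^-)-m(a^-)=\delta u-\alpha+\int h(ae^{-z})\,e^z\,\Pi(dz).$$
We have $h\ge0$ by convexity, and $h=u$ on $(b,\infty)$. Putting $\ell=a/b$, we get
$$\gamma\ell b\ge\delta u-\alpha+u\,\kappa(\ell).$$
Divide by $u$ and use \eqref{bb} to obtain (1).

(2) The function $\kappa$ is left-continuous. We can therefore choose $\ell\in(0,1)$ such that $\Pi(\{\ln\ell\})=0$ and $\alpha/u>\delta-\gamma\ell+\kappa(\ell)$. Put $\lambda=\Pi(-\infty,\ln\ell)$, so that $\int(\ell-e^z)^+\Pi(dz)=\lambda\ell-\kappa(\ell)$. Choose $\beta<\gamma-\lambda$, possibly negative, such that
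$$\frac\alpha u-\delta+(\beta+\lambda)\ell-\kappa(\ell)>0 .$$
Let $\pi=(c+\xi+\beta)/(r+\xi)$. As $\xi\to\infty$ we have $\pi\to1$ and $r+\xi-(c+\xi)/\pi=\beta/\pi\to\beta$. So \eqref{C1} holds in the $\xi$-model for large $\xi$.

With obvious notation, condition \eqref{C2} reads
$$\beta\le\gamma\chi_\xi-(k+\xi)\,\E e^{-(r+\xi)T^\xi_\ell}.$$
By Proposition \ref{levy}(b), $\inf_{0<t\le1}X_t/t$ is almost surely finite. Hence
$$\chi_\xi\ge\Pp\Big(\inf_{0<t\le1}X_t/t\ge-\xi\Big)-e^{-(r+\xi)}\longrightarrow1 .$$
Moreover, by Proposition \ref{levy}(a), uniformly in $\xi\ge0$,
$$\Pp(T^\xi_\ell\le t)\le\Pp(X^-_t\ge|\ln\ell|)=\lambda t+o(t)\qquad(t\downarrow0).$$
It follows that $\limsup_{\xi\to\infty}(k+\xi)\,\E e^{-(r+\xi)T^\xi_\ell}\le\lambda$. Since $\beta<\gamma-\lambda$, condition \eqref{C2} holds for large $\xi$. For such $\xi$ we also have $\chi_\xi>0$ and $d+\xi>0$, so Case I of Proposition \ref{exist} applies.
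\end{proof}

For the process of Section \ref{vg}, the supremum $\Gamma$ is attained at the unique root in $(0,1)$ of $A\ell^{\eta_2}=\gamma|\ln\ell|$. By Corollary \ref{mat}, adding a Brownian component, however small, removes the whole gain at every maturity.

\bigskip\noindent
\textbf{Conclusion}

\smallskip
Outside the compound Poisson case, smooth fit in the affine stopping problem \eqref{w0} decides whether shareholders without commitment can gain from trading debt. With unbounded variation they cannot, at any maturity. With bounded variation, the best equilibria approach the trade-off optimum as maturity shrinks. These results assume zero recovery and a price which depends only on leverage. For a fixed maturity and $\chi>0$, we have not described all the equilibria.

\section{Appendix}\label{s6}

\subsection{Optimal stopping tools}

\begin{theorem}[\cite{ELM}, {\cite[Chapter I]{PS}}]\label{os}
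Let $Z$ be an adapted, c\`adl\`ag and quasi-left-continuous process which converges at infinity and satisfies $\E\sup_t|Z_t|<\infty$. Its Snell envelope $\hat Z$ is a supermartingale. The time $S=\inf\{t:\hat Z_t=Z_t\}$ is optimal, and $\hat Z$ stopped at $S$ is a martingale. Every optimal time $\tau$ satisfies $\hat Z_\tau=Z_\tau$. In a Markov problem, $\hat Z$ is obtained by replacing the terminal reward by the value function.
\end{theorem}

By Proposition \ref{levy}(e), this applies to \eqref{w0} and \eqref{obst}. In these problems
$$\hat Z_t=\int_0^te^{-rs}(\alpha V_s-cy)\,ds+e^{-rt}W(V_t,y).$$

\subsection{Useful results on L\'evy processes}

\begin{theorem}[Rogozin \cite{Ro}, Bertoin \cite{Be}; see {\cite[Proposition 7]{AK}}]\label{reg}
Let $X$ be a L\'evy process which is not compound Poisson. The point $0$ is regular for $(-\infty,0)$ exactly in the following cases: $X$ has unbounded variation; $X$ has bounded variation and $d<0$; $X$ has bounded variation, $d=0$ and
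$$\int_{(-1,0)}\frac{|z|\,\Pi(dz)}{\int_0^{|z|}\Pi(x,\infty)\,dx}=\infty .$$
\end{theorem}

\begin{proposition}[see \cite{Sa}]\label{levy}
Let $X$ be a L\'evy process.
\begin{enumerate}
\item[(a)] If $f$ is bounded, continuous and zero near $0$, then $t^{-1}\E f(X_t)\to\int f\,d\Pi$ as $t\downarrow0$ (Corollary 8.9 of \cite{Sa}).
\item[(b)] As $t\downarrow0$, $X_t/\sqrt t$ converges in law to $\mathcal N(0,\sigma^2)$. If $X$ has bounded variation, then $X_t/t\to d$ almost surely.
\item[(c)] If $X$ is not compound Poisson, the first passage time over a level is almost surely continuous, as a function of the level, at each fixed level $x>0$ (Lemma 49.6 of \cite{Sa}). The same holds for $-X$.
\item[(d)] For each $t$, $\sup_{s\le t}X_s-X_t$ has the law of $-\inf_{s\le t}X_s$.
\item[(e)] Under Assumption \ref{h}, $\E\sup_te^{-rt}V_t<\infty$ and $e^{-rt}V_t\to0$ almost surely.
\end{enumerate}
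\end{proposition}

To obtain (e), remove the jumps smaller than $-1$, which only increases $X$, and apply Theorem 25.18 of \cite{Sa}. This gives $\E\overline V_1<\infty$. Then
$$\sum_{n\ge0}\E\sup_{n\le t\le n+1}e^{-rt}V_t\le\E\overline V_1\sum_{n\ge0}e^{-\delta n}<\infty .$$

\end{document}
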